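# A SHORT PROOF OF THE ADAPTIVE MAP UPDATE BOUND FOR FACTOR GRAPHS OF BOUNDED CUT SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a factor graph with $n$ nodes, bounded domains and bounded degree $r$, supplied with a spanning tree of bounded cut size. Acar, Ihler, Mettu and Sümer showed that if $l$ factors change and the maximum *a posteriori* (MAP) configuration moves in at most $m$ variables, then it can be updated in expected $O(\gamma(1+\log(n/\gamma)))$ time, where $\gamma=\min(l+rm,n)$. We give a short, self-contained proof that makes this bound deterministic and worst-case. The proof is an induction on one operation: merging disjoint pairs of nodes gives a smaller instance of the same problem, in which no more of the input changes and no more of the solution changes. We also prove the expected bound for insertions and deletions of nodes and edges, provided that the updates are fixed in advance and maintain a spanning forest within the same bounds. For this we split merged nodes and occasionally rebuild, which avoids the usual analysis of how a change spreads through a tree contraction.

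***Index Terms*—** MAP configuration, adaptive inference, factor graphs, dynamic trees

## 1. INTRODUCTION

A small edit to a graphical model often leaves most of its MAP configuration intact, and one would like to pay only for the part that moves. Building on algorithms for updating marginals [2, 3], Acar, Ihler, Mettu and Sümer [1] showed how to do this up to a logarithmic factor, when the degrees, the domains and the cut size of a given spanning tree are bounded. They later developed the method for elimination trees [4].

The argument in [1] builds a cluster tree by randomized tree contraction and computes a Markov blanket for each cluster. It then identifies the paths of unchanged clusters that must nevertheless be inspected, and bounds the union of these paths. Structural edits also require change propagation [5, 6]. Anderson and Blelloch [7] give a direct deterministic treatment of that part, by following components of affected vertices and their frontiers from round to round. De Man et al. [8] analyze the corresponding reclustering of topology trees.

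In this paper we prove the bounds of [1], under the same assumptions, with a different data structure. We first arrange that each variable occurs in exactly two tables. This property survives merging, so we only need to relate one model to a smaller one. A changed value then names the two tables to inspect, and there are no paths to track or count. The main theorem (Theorem 2) follows from a degree count, a one-line inequality and a geometric sum.

For structural edits (Theorem 3), we make no attempt to keep the contraction maximal. We split only the clusters that contain an end of the edited edge, so the change never spreads to neighboring clusters. The resulting bound is in expectation, as in [1]. The tree updates of [7] have the stronger worst-case guarantee.

Several ingredients are borrowed. The upward and downward passes are those of [1], the two-occurrence form is Forney's [9], and contraction along matchings comes from Frederickson's topology trees [10]. The degree count and the geometric sum are standard (see [7]). Partial rebuilding is classical [11], and Chen et al. [12] apply it level by level, in a setting where the number of changes may multiply at each level. Restructuring with probability inverse to size [13] and splitting without merging [14] both appear in search trees. Our contribution is the reduction of the theorem to a one-level induction, together with the splitting argument of Sec. 3.2.2, for which we know no earlier source. The proofs use none of the cited results.

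## 2. BACKGROUND

A factor graph $G$ represents a product $g(X)=\prod_j f_j(X_j)$ of nonnegative tables by joining each factor $f_j$ to its variables $X_j$. A MAP configuration is a maximizer of $g$. As $g$ is an unnormalized distribution, we assume that it is never identically zero. Let $G$ have $n$ nodes, degrees at most $r$, and domains of size at most $d$.

The input includes a spanning tree $T$ of $G$, or a spanning forest if $G$ is disconnected. Every edge of $G$ determines a path in $T$ between its ends. We say that $T$ has *cut size* at most $\beta$ if each of its edges lies on at most $\beta$ of these paths.

As in [1, 3], arithmetic has unit cost, and factors depending only on $d$, $r$ and $\beta$ count as constants. Each of our table operations enumerates at most $d^{(r+1)\beta}$ assignments, which is also the cost stated for one cluster in [3, Lemma 4.1].

We work in a class of models that is closed under merging. A *network* $H$ has nodes and *wires*. A wire is a variable with at most $d$ values, attached to two distinct nodes. Each node $v$ has a nonnegative table $\psi_v$ indexed by its wires, and an assignment to the wires is *optimal* if it maximizes $\prod_v\psi_v$. The network also has a forest on its nodes, the *skeleton*, such that:

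* **(N1)** every node has degree at most $\Delta$ in the skeleton;
* **(N2)** the ends of each wire are joined by a skeleton path, and each skeleton edge lies on at most $\beta$ of these paths.

The *size* $|H|$ is the number of skeleton edges. Degree and adjacency in a network always refer to the skeleton. An isolated node has no wires, so it can be ignored in the maximization.

To turn $G$ into a network $H_0$, use $T$ as the skeleton, with $\Delta=r$, and make every edge of $G$ a wire carrying a copy of its variable. Factor nodes keep their tables. A variable node gets the table that is 1 when its wires agree and 0 otherwise. The product is then $g$ on consistent assignments and 0 on all others, so the optimal assignments are the MAP configurations. (A variable without edges keeps an arbitrary fixed value.) We have $|H_0|<n$, and changing $m$ variables changes at most $rm$ wires.

## 3. UPDATING MAP CONFIGURATIONS BY RECURSION

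We first describe the reduction to a smaller network, and then rerun it where something has changed. Throughout, $\varepsilon=1/(4\Delta+4)$.

### 3.1. Contractions and MAP Configurations

Repeating the reduction gives a *hierarchy* of networks $H_0,H_1,\ldots$, which takes the place of the cluster tree of [1].

**Theorem 1.** *Given $G$ and $T$ with $d$, $r$ and $\beta$ bounded, the hierarchy and a MAP configuration can be computed deterministically in $O(n)$ time and space. The hierarchy has $O(\log n)$ levels.*

A *grouping* of $H$ partitions its non-isolated nodes into single nodes and adjacent pairs, with at most $\Delta$ skeleton edges leaving each group.

**Lemma 1.** *A grouping with at least $2\varepsilon|H|$ pairs can be found in time linear in $|H|$.*

*Proof.* Suppose that a tree of the skeleton has $s\ge1$ edges and $b$ nodes of degree at least three. Summing degrees gives $2s\ge(s+1)+2b$, so $b<s/2$. These $b$ nodes induce a forest, which has at most $b$ edges. Hence at least half of all skeleton edges have an end of degree at most two.

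Such an edge touches at most $\Delta$ others, so its ends are allowed to form a pair. Choose disjoint edges of this kind greedily. Each choice uses up at most $\Delta+1$ of them, so we obtain at least $|H|/(2\Delta+2)$ pairs. □

A wire at a group $C$ is *inner* if both its ends are in $C$, and *outer* otherwise. Define a table on the outer wires by

$$\varphi_C=\max_{\text{inner wires of }C}\ \prod_{v\in C}\psi_v. \tag{1}$$

At most $\Delta+1$ skeleton edges touch $C$, and the path of every wire at $C$ uses one of them. Thus (1) involves at most $(\Delta+1)\beta$ wires and takes constant time.

The *contraction* $H'$ has the groups as its nodes, the tables $\varphi_C$, and the wires and skeleton edges that run between different groups. It is again a network: (N1) holds by the definition of a grouping, and (N2) holds because contracting an edge only shortens paths.

An assignment is *settled* at $C$ if its inner values attain the maximum in (1) for its outer values. To *settle* $C$ is to choose such inner values.

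**Lemma 2.** *If an assignment $y$ is settled at every group and its restriction to $H'$ is optimal, then $y$ is optimal for $H$.*

*Proof.* With $v$ ranging over the non-isolated nodes, every assignment $z$ satisfies

$$\prod_v\psi_v(z)\le\prod_C\varphi_C(z)\le\prod_C\varphi_C(y)=\prod_v\psi_v(y).\qquad\square$$

*Proof of Theorem 1.* The procedure $\mathrm{Build}(H)$ stops if $|H|=0$, when there are no wires. Otherwise it groups $H$ by Lemma 1, forms $H'$, calls $\mathrm{Build}(H')$, and settles every group. The result is optimal by Lemma 2 and induction. Since $|H'|\le(1-2\varepsilon)|H|$, the total cost is linear and the depth is logarithmic. □

We store each level with its adjacency lists and a list of its skeleton edges. Each node, wire and skeleton edge is linked to its image, if any, at the next level. The value of a wire is shared by all levels.

### 3.2. Updating the Hierarchy Under Changes

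We maintain the invariant that all tables satisfy (1) and that the assignment is settled at every group of every level. By Lemma 2, it is then optimal. Both update bounds come from the following estimate, valid for $1\le\gamma\le n$:

$$\sum_{i\ge0}\min\bigl(\gamma,(1-\varepsilon)^i n\bigr)\le\gamma\Bigl\lceil\frac1\varepsilon\ln\frac n\gamma\Bigr\rceil+\frac\gamma\varepsilon=O\Bigl(\gamma\Bigl(1+\log\frac n\gamma\Bigr)\Bigr). \tag{2}$$

To see this, bound each of the first $\lceil\varepsilon^{-1}\ln(n/\gamma)\rceil$ terms by $\gamma$. The rest form a geometric series whose first term is at most $\gamma$.

#### 3.2.1. Changes to Factors

Let $D$ list the nodes of $H$ whose tables have been replaced. The procedure $\mathrm{Update}(H,D)$ restores the invariant and returns the wires whose values change.

1. If $|H|=0$, return the empty list.
2. Let $D'$ be the groups that meet $D$. Recompute their tables by (1).
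3. Let $W=\mathrm{Update}(H',D')$.
4. Settle each group that lies in $D'$ or is an end of a wire in $W$.
5. Return $W$ together with the inner wires that changed in step 4.

**Theorem 2.** *Let $d$, $r$ and $\beta$ be bounded, and let the hierarchy be built as in Theorem 1. Suppose that $l\ge1$ factors are replaced, and that every MAP configuration of the new model differs from the previous output in at most $m$ variables. Put $\gamma=\min(l+rm,n)$. Without knowing $m$, we can restore the invariant and report the changed variables with their new MAP values in worst-case time $O(\gamma(1+\log(n/\gamma)))$. This holds for every update in a sequence of such updates.*

*Proof.* We call Update on $H_0$ and the replaced factors. By induction, step 3 restores the invariant for $H'$ and lists exactly its changed wires. A group skipped in step 4 has the same tables and outer values as before, so it is still settled. Hence the invariant is restored for $H$, and the returned list is correct.

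The final assignment is therefore a MAP configuration, and so the outermost call returns at most $rm$ wires. The changed variables can be read from these wires. Every list $W$ in the recursion is part of this final list, and $|D'|\le|D|\le l$ in every call. As a wire has two ends, the call at level $i$ processes at most $l+2rm$ groups, each in constant time.

That level has only $O(|H_i|)$ groups and wires in all, so its cost is $O(\min(\gamma,|H_i|))$. Here reading $D$ is charged to the caller, or to the input. Since $|H_i|\le(1-\varepsilon)^i n$, the bound follows from (2). □

For example, in a hidden Markov model the skeleton is a path, and (1) is a max-product multiplication of matrices. Settling a pair chooses its middle state from the states on either side. Here $r=2$ and $\beta=1$, so a table costs $O(d^3)$, as in [1].

#### 3.2.2. Changes to Structure

We now allow a *batch* of $l\ge1$ changes of the following kinds:

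* replacing a factor;
* inserting or deleting a node without edges;
* inserting or deleting an edge of $G$, with a new table for its factor;
* adding an edge to $T$ or removing one.

As in [3], the user keeps $T$ a spanning forest. The assumptions of Sec. 2 need only hold between batches. Let $n$ be the larger of the numbers of nodes before and after the batch. A batch lists only net changes, so $l=O(n)$.

**Theorem 3.** *Fix in advance a sequence of batches that preserves the assumptions of Sec. 2, with $d$, $r$ and $\beta$ bounded. Suppose that for a given batch of $l$ changes, whatever the algorithm's random choices, every new MAP configuration differs from the previous output in at most $m$ of their common variables. Then the hierarchy and the MAP configuration can be updated in expected time $O(\gamma(1+\log(n/\gamma)))$, where $\gamma=\min(l+rm,n)$. The output is always correct.*

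Regard a node of $H_i$ as a *cluster*, namely the set of nodes of $G$ merged into it. We imagine that an isolated cluster persists at all higher levels, although these copies are created only when an edge is attached to it. Each level is then a partition of the nodes of $G$, with the following property.

> **(∗)** Every cluster is connected in $T$, and at most $r$ edges of $T$ leave it. At level 0 it is a single node. At a higher level it is the union of one or two clusters of the level below, its *children*.

Conversely, partitions satisfying (∗) define a grouping at each level. The size of a level is the number of edges of $T$ between different clusters.

**Lemma 3.** *Suppose that one edge is deleted from or inserted into $T$, leaving a forest of degree at most $r$. Then (∗) can be restored, in constant time per level, by splitting in two some of the clusters that contain an end of the edge. Whenever a cluster is split, so is its parent. The size of each level falls by at most one and rises by at most three.*

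*Proof.* We work upward from level 0, where (∗) already holds.

For a deletion, split each cluster containing both ends into its two components. Neither part has more leaving edges than the whole. At most one child was split, so the two nonempty parts share at most three children, and each has at most two.

For an insertion, the ends lie in different trees, and we treat each separately. Let $C$ be the cluster containing one end, and write $\delta(S)$ for the number of edges of $T$ leaving $S$. We have $\delta(C)\le r+1$. At most one child of $C$ was split, so $C$ now consists of at most three clusters of the level below, each with $\delta\le r$. If there is one, do nothing. If there are two, split $C$ into these two. If there are three, they form a path $A_1,A_2,A_3$, and

$$\delta(A_1\cup A_2)+\delta(A_2\cup A_3)=\delta(C)+\delta(A_2)\le2r+1.$$

One of the two unions therefore has $\delta\le r$. Split $C$ into that union and the remaining cluster.

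Each step inspects only a bounded number of children and their skeleton edges. At a given level there are at most two splits, and each exposes at most one edge of $T$. Together with the edited edge, this gives the size bounds. □

Splits slowly enlarge the levels, and we compensate by rebuilding. Suppose that a batch makes $k$ changes to $T$. Let $s_i$ be the size of $H_i$ before the batch, taken to be 0 above the top level, and put $c=8/\varepsilon$. We process the batch as follows.

* **(a)** For $i=0,1,\ldots$, toss a fresh coin with heads probability $p_i$, where $p_i=1$ if $s_i\le ck$ and $p_i=ck/s_i$ otherwise. Let $j$ be the first level that shows heads.
* **(b)** Update $H_0$. For each change to $T$, deletions first, apply Lemma 3 to levels $0,\ldots,j$.
* **(c)** Call a cluster *marked* if it arose from a split in (b) or contains a node touched by the batch. At levels $1,\ldots,j$ in turn, recompute the wires and table of each marked cluster from its children.
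* **(d)** Discard the levels above $j$ and run $\mathrm{Build}(H_j)$. Let $W$ list the wires of $H_j$ whose values changed. New wires count as changed, here and in (e).
* **(e)** For $i=j-1,\ldots,0$, perform steps 4 and 5 of Update on $H_i$, taking $D'$ to be the marked nodes of $H_{i+1}$.

**Lemma 4.** *For a fixed sequence of batches, $\mathbb E|H_i|\le(1-\varepsilon)^i|H_0|$ initially and after every batch.*

*Proof.* Generate the coins from independent uniform variables, one for each level and batch. Fix $i$ and condition on all the variables for levels below $i$. They determine the skeletons of $H_0,\ldots,H_i$ at all times, and also whether $j<i$ in each batch. It suffices to show that, conditionally,

$$\mathbb E|H_{i+1}|\le(1-\varepsilon)|H_i|.$$

We use induction on the batches. Lemma 1 gives the inequality initially, and also after a batch with $j<i$ or $p_i=1$.

In the remaining case $s_i>ck$, and Lemma 3 shows that the new size $t$ of $H_i$ satisfies $t\ge s_i-k\ge s_i/2$. With probability $p_i$, level $i+1$ is rebuilt and has size at most $(1-2\varepsilon)t$. Otherwise it grows by at most $3k$. The coin is independent of its old size, so in this second event its expected size is at most

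$$(1-\varepsilon)s_i+3k\le(1-\varepsilon)t+4k.$$

Its overall expected size is thus at most $(1-\varepsilon)t+4k-p_i\varepsilon t$. Finally, $p_i\varepsilon t\ge c\varepsilon k/2=4k$. □

*Proof of Theorem 3.* By Lemma 3, the parent of a marked cluster is marked. An unmarked cluster therefore has the same children as before, all unmarked, and by induction it has the same wires and table. So (c) makes the tables correct through level $j$, and (d) establishes the invariant for $H_j$. A group skipped in (e) is unmarked and has unchanged outer values, so it is still settled. This proves correctness.

For the running time, first fix the hierarchy before the batch. A level $i<j$ has $s_i>ck$, so its size remains $O(s_i)$ throughout. It undergoes $O(k)$ splits, and has $O(l)$ marked groups and at most $l+rm$ changed wires. Hence all steps except (d) together cost

$$O\Bigl(l+\sum_i\min(\gamma,s_i)\Bigr). \tag{3}$$

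Step (d) costs $O(s_j+l)$, and the expectation of $s_j$ over the current coins is at most $\sum_i p_is_i=\sum_i\min(ck,s_i)$. Thus (3) also bounds the expected cost of (d).

Now average over the earlier coins. By Lemma 4, $\mathbb E\min(\gamma,s_i)\le\min(\gamma,(1-\varepsilon)^i n)$. Since $l=O(\gamma)$, the theorem follows from (2). □

## 4. TWO VARIANTS FOR APPLICATIONS

### 4.1. Models with Many MAP Configurations

The bound of Theorem 2 can still be met if we assume only that *some* new MAP configuration is within $m$ variables of the previous output. Replace each positive table entry $a$ by a pair $(a,h)$. Set $h=1$ for the entries at which a variable node departs from its current value, and $h=0$ elsewhere. Multiply by the rule $(a,h)(a',h')=(aa',h+h')$, and prefer larger $a$ and then smaller $h$. Zero remains the least element and absorbs products.

Multiplication is monotone in this order, which is all that Lemma 2 needs. Update now finds a MAP configuration nearest to the previous one. A second call resets the tables of the at most $m$ changed variables. It changes no value, because the current configuration is then the unique optimum, so it fits within the same time bound.

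### 4.2. Dependence on the Degree

The number of table operations in Theorem 2 can be made $O(\gamma(1+\log(n/\gamma)))$ with an absolute constant, so that $r$ enters this count only through $\gamma$. Expand each skeleton node of degree greater than three into a path of nodes of degree three. One of them keeps the table and wires, and the others have the constant table 1.

The new skeleton has fewer than $3n$ edges. A wire path that uses a new edge also uses one of the at most $r$ old edges at the expanded node, so (N2) holds with $r\beta$ in place of $\beta$. The proof then applies with $\Delta=3$ and $\varepsilon=1/16$, and each table operation enumerates at most $d^{4r\beta}$ assignments.
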